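# Nonlocal linear image restoration with dense ANOVA kernels: Parameter-robust matrix-free preconditioning for every finitely supported periodic blur

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider image restoration regularized by the graph Laplacian of a dense Gaussian ANOVA kernel. Miniguano-Trujillo, Pearson, and Goddard developed a matrix-free solver for denoising and left other imaging problems open. We treat every finitely supported periodic block convolution on a square image that does not annihilate constants. This includes deblurring and super-resolution, with no further condition on the zeros of the transfer function. We construct a deterministic preconditioner with condition number at most 20 for all images, bandwidths, and regularization parameters. For $n$ pixels, a fixed stencil size, $\mathsf L$ windows of at most three pixels, and an intensity range of $R$ bandwidths, the system is solved to relative accuracy $\varepsilon$ in $n(\mathsf LR\log(n/\varepsilon))^{O(1)}$ exact arithmetic operations. The main tool sums the Green's function of the shifted normal operator over $s$ arbitrary pixels in $O(\sqrt{ns}\log^2n)$ operations, after preprocessing. We also show that the same bound for a kernel truncated to a fixed search window would solve dense linear systems of order $k$, with polynomially bounded integer entries and condition number, in $k^2(\log k)^{O(1)}$ operations.

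## 1. Introduction

Nonlocal regularization restores an image by coupling pixels whose surrounding patches look alike [8, 16]. The resulting graph Laplacian $L$ is dense, and it is usually truncated to a search window, as in [11]. Miniguano-Trujillo, Pearson, and Goddard [26] avoid this truncation. They use the Gaussian ANOVA kernel of [27], apply it by fast Fourier summation, and solve the denoising system $\lambda I+\mu L$ by conjugate gradients (CG) with a deflated diagonal preconditioner. They observe nearly constant iteration counts. As future work they name other classes of imaging problems, and preconditioners for problems where a diagonal does not suffice.

We address both questions for deblurring and super-resolution. With a forward operator $K$, the matrix becomes $\lambda K^\top K+\mu L$ [24]. Its first term is structured in the Fourier basis of the image and its second in the space of patches. Each term can be nearly singular on a large subspace.

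Existing methods do not give a nearly linear bound for this sum. Splitting schemes such as [5] alternate between the two structures. For local regularizers there are transform-based preconditioners [3, 10] and multilevel methods [1, 6], and Toeplitz-plus-diagonal matrices are treated in [28]. We know of no analysis of these methods that is uniform in the blur, the weights, and $\lambda/\mu$. Laplacian solvers [31], including the matrix-free one in [19], require diagonal dominance, which $K^\top K$ lacks. Even with a diagonal matrix in place of $L$, the general tool is nested dissection [13, 22]. It costs $O(n^{3/2})$ operations, or $n^{\omega/2+o(1)}$ with fast matrix multiplication. The latter is still $n^{9/8+o(1)}$ under the bound $\omega\le9/4$ announced in [29].

The relevant parameter is the ratio $R$ of the intensity range to the bandwidth. For windows of three pixels all weights are at least $e^{-3R^2}$, so replacing them by a constant gives a block circulant preconditioner with condition number at most $e^{3R^2}$. For 8-bit intensities and the bandwidth $\sigma=30$ used in [26], this bound exceeds $10^{94}$. Example 2.1 shows that such preconditioners do fail when $R^2=\log n$. In contrast, the cost of Fourier summation is polynomial in $R$. We show that the cost of the whole solve is also polynomial in $R$.

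Our contributions are as follows. Throughout, images are square, $K$ is a finitely supported periodic block convolution that does not annihilate constants, and arithmetic is exact.

- We construct a deterministic matrix-free preconditioner that places the spectrum in $[1/10,2]$ for every such $K$, every image, and all $\lambda,\mu,\sigma>0$ (Theorem 2.3).
- For a fixed stencil size and windows of at most three pixels, the total cost is $n(\mathsf LR\log(n/\varepsilon))^{O(1)}$. It does not depend on $\lambda$, $\mu$, or the coefficients of $K$ (Corollary 2.4).
- We give an exact fast summation method for two-dimensional lattice Green's functions that needs no smoothness or decay (Theorem 3.3). It yields a convolution-plus-diagonal solver whose cost is governed by the mean contrast of the diagonal, in place of the maximal contrast (Theorem 4.1).
- We reduce dense linear systems to super-resolution with a localized kernel, and sparse linear systems to super-resolution with a dense kernel and unbounded $R$ (Theorem 5.1).

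The last result gives a new reason for the choice made in [26]. Unless polynomially conditioned dense systems can be solved in nearly quadratic time, the dense kernel leads to an easier problem than its sparse truncation.

Section 2 sets up the problem and states the main result. Section 3 develops the summation method, and Section 4 builds the preconditioner. Section 5 contains the reductions, and Section 6 concludes.

### 1.1. Notation and concepts

We write $[\![a,b]\!]$ for an integer interval, $\mathbf 1$ for the vector of ones, $\Sigma(M)$ for the spectrum of $M$, and $\preccurlyeq$ for the Löwner order. For $M\succcurlyeq0$ we set $\|\mathbf x\|_M^2=\langle\mathbf x,M\mathbf x\rangle$. The submatrix with rows in $S$ and columns in $T$ is $M_{S,T}$. A vector $\mathbf u$ is an *$\varepsilon$-accurate solution* of $A\mathbf u=\mathbf r$ if
$$\|\mathbf u-A^{-1}\mathbf r\|_A\le\varepsilon\|A^{-1}\mathbf r\|_A .$$

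We count exact operations on complex numbers, including rounding and elementary functions, at unit cost. A discrete Fourier transform of any length $k$ then costs $O(k\log k)$. Constants hidden in operation counts are polynomial in the stencil parameters $q$ and $b$ defined below, and depend on nothing else.

## 2. Preliminaries on variational restoration

### 2.1. Forward operators

An image consists of $n=bm^2$ pixels, grouped into *sites* $x\in\mathbb Z_m^2$ of $b$ pixels each. A *block convolution* of radius $q\ge1$ is an operator
$$(K\mathbf u)(x)=\sum_{y\in\mathbb Z^2,\ \|y\|_\infty\le q}K(y)\,\mathbf u(x-y),\qquad K(y)\in\mathbb R^{b\times b}. \tag{2.1}$$
For $b=1$ this is periodic blurring by an arbitrary finitely supported point spread function. If the sites are square tiles of pixels, (2.1) also covers blurring followed by subsampling or by a periodic mask, since $K(y)$ may have zero rows. We assume only that $K\mathbf 1\ne\mathbf 0$. In particular, $K$ may be singular.

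### 2.2. The kernel

The weights are computed from a guide image $\mathbf g$, such as the data or a preliminary reconstruction. For $\ell\in[\![1,\mathsf L]\!]$, let $\mathbf p_i^\ell$ be the vector of intensities of $\mathbf g$ in the $\ell$-th window of pixel $i$, divided by the bandwidth $\sigma$. The $\ell$-th subkernel has entries $\exp(-\|\mathbf p_i^\ell-\mathbf p_j^\ell\|^2)$. To accommodate approximate summation, we allow any weights satisfying
$$\gamma^\ell_{ij}=\gamma^\ell_{ji},\qquad\gamma^\ell_{ii}=1,\qquad\tfrac{19}{20}\le\gamma^\ell_{ij}\exp\big(\|\mathbf p_i^\ell-\mathbf p_j^\ell\|^2\big)\le\tfrac{21}{20}. \tag{2.2}$$
Set
$$\Gamma_{ij}=\frac1{\mathsf L}\sum_\ell\gamma^\ell_{ij},\qquad d_i^\ell=\sum_j\gamma^\ell_{ij},\qquad d_i=\frac1{\mathsf L}\sum_\ell d_i^\ell,$$
and let $D=\operatorname{diag}(d_i)$ and $L=D-\Gamma$. The diagonal of $\Gamma$ is set to zero in [26], which gives the same $L$. We have $1\le d_i\le2n$ and
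$$\|\mathbf x\|_L^2=\frac12\sum_{i,j}\Gamma_{ij}(x_i-x_j)^2\le2\|\mathbf x\|_D^2. \tag{2.3}$$
A *kernel product* is the multiplication of one vector by each of the $\mathsf L$ subkernels.

### 2.3. The nonlocal system

Given data $\mathbf f$, the minimizer of $\frac\lambda2\|K\mathbf u-\mathbf f\|^2+\frac\mu2\|\mathbf u\|_L^2$ solves
$$A\mathbf u=\frac\lambda\mu K^\top\mathbf f,\qquad A:=H+L,\qquad H:=\frac\lambda\mu K^\top K. \tag{2.4}$$
The matrix $A$ is positive definite, because the null space of $L$ is spanned by $\mathbf 1$. The adjoint equation in bilevel parameter learning has the same matrix, so we allow arbitrary right-hand sides.

The two standard kinds of preconditioner fail for (2.4), even in combination with deflation.

**Example 2.1.** Let $K$ sum each $2\times2$ tile, so that $n=4m^2$, and take $m\ge2$ and $\lambda/\mu=n$. Let $\mathbf g$ equal one on a single row of tiles and zero elsewhere. Use exact weights with one single-pixel window and $\sigma^{-2}=\log n$.

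Fix two positions within a tile. Let $U$ be the $m$-dimensional space of vectors that are supported on these positions in the marked row and sum to zero on each tile. For $\mathbf x\in U$ we have $K\mathbf x=\Gamma\mathbf x=\mathbf 0$, so $\|\mathbf x\|_A^2\le(4m+1)\|\mathbf x\|^2$.

Let $\mathbf x'$ be obtained from $\mathbf x$ either by changing the sign at the second position, or by a shift to the next row of tiles. In both cases $\|\mathbf x'\|_A^2\ge\frac n2\|\mathbf x\|^2$. A diagonal preconditioner gives $\mathbf x$ and $\mathbf x'$ the same energy in the first case, and a block circulant one does so in the second. Either therefore leaves a condition number $\Omega(\sqrt n)$. This remains true after any modification of rank less than $m/2$, since we can choose $\mathbf x\ne\mathbf 0$ with both $\mathbf x$ and $\mathbf x'$ in its null space.

The cost of our method depends on how many distinguishable feature vectors occur.

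**Definition 2.2.** Let $\rho=\sqrt{\log(3n)}$. An *aggregation of size $\nu\le n$* consists, for each window $\ell$, of a partition of the pixels into at most $\nu$ *aggregates*, such that $\|\mathbf p_i^\ell-\mathbf p_j^\ell\|\le1/(4\rho)$ whenever $i$ and $j$ lie in the same aggregate.

**Theorem 2.3.** *Let $K$ be as in (2.1) with $K\mathbf 1\neq\mathbf 0$, let the weights satisfy (2.2), and let $\lambda,\mu,\sigma>0$. Given an aggregation of size $\nu$, set*
$$N=\mathsf L\nu,\qquad\mathcal W=\sqrt\nu\,n\log^5n+\mathsf Ln .$$
*A deterministic algorithm uses at most $N+1$ kernel products and $O(N\mathcal W+N^3)$ further operations to construct a symmetric positive definite operator $\mathcal P^{-1}$ with*
$$\Sigma(\mathcal P^{-1}A)\subset[1/10,\,2].$$
*Applying $\mathcal P^{-1}$ takes two kernel products and $O(\mathcal W+N^2)$ further operations. The storage is $O(n\log n+\mathsf Ln+N^2)$.*

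Preconditioned CG therefore finds an $\varepsilon$-accurate solution in at most $\lceil3\log(2/\varepsilon)\rceil$ iterations. The theorem allows windows of any size. For the windows used in [26], we can bound $\nu$ and the cost of a kernel product.

**Corollary 2.4.** *Let $K$ be as in Theorem 2.3. Suppose that the weights are exactly Gaussian, that each window has at most three pixels, and that the intensities lie in an interval of length $R\sigma$ with $R\ge1$. For every right-hand side and every $\varepsilon\in(0,1/4)$, an $\varepsilon$-accurate solution can be computed deterministically in $n(\mathsf LR\log(n/\varepsilon))^{O(1)}$ operations, including setup and kernel products.*

Both results are proved in Section 4.

## 3. FFT-based summation of lattice Green's functions

Fix $c>0$, and let $C=H+cI$ and $G=C^{-1}$. The FFT applies $G$ in $O(n\log n)$ operations. We need a cheaper method when the input and the required output are confined to a small set of pixels.

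Sparse inputs for the discrete Poisson equation were considered in [4], and fast multipole methods exist for elliptic difference operators [17, 23]. The multipole methods rely on a Green's function that is smooth far from the source. This property is lost when the transfer function vanishes on a curve and $c$ is small. We use only the fact that $C$ has a finite stencil.

The operator $C$ is a block convolution of radius $2q$, and we let its stencil act on $\mathbb Z^2$ as well. Its symbol
$$\widehat C(z,w)=\sum_yC(y)z^{-y_1}w^{-y_2}=\tfrac\lambda\mu\widehat K(z,w)^\dagger\widehat K(z,w)+cI_b$$
is invertible whenever $|z|=|w|=1$. The blocks of $G$ are $G_{x,y}=\mathcal G(x-y)$, where $\mathcal G:\mathbb Z^2\to\mathbb R^{b\times b}$ is $m$-periodic and
$$(C\mathcal G)(x)=0\qquad\text{for }x\notin m\mathbb Z^2. \tag{3.1}$$
We tabulate $\mathcal G$ by the FFT.

### 3.1. Summation between families of lines

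We first show that a solution of the homogeneous equation, read as a matrix, can be applied quickly. The proof uses the Fourier transform to pass to a Cauchy-like matrix, as in [15], and then sums fractions as in [14].

**Lemma 3.1.** *Let $h>4q$, and let $f:\mathbb Z^2\to\mathbb C^{b\times b}$ satisfy $Cf=0$ at all but $O(1)$ points of $[\![0,h-1]\!]^2$. Given the values of $f$ on this square, and after $O(h^2)$ operations of preprocessing, the map*
$$(\mathbf v_\alpha)_{\alpha=0}^{h-1}\longmapsto\Big(\sum_{\alpha=0}^{h-1}f(\alpha,\beta)\mathbf v_\alpha\Big)_{\beta=0}^{h-1}$$
*can be applied in $O(h\log^2h)$ operations.*

*Proof.* Regard the restriction of $f$ to the square as a function on the torus $\mathbb Z_h^2$. Let $\varphi$ be the result of applying the stencil of $C$ on this torus. Outside the first and last $2q$ rows and columns, $\varphi$ agrees with $Cf$. Hence $\varphi$ is supported on $O(1)$ rows and columns. Each scalar entry of its Fourier transform $\widehat\varphi(z,w)$ is therefore a sum of $O(1)$ products $\phi(z)\psi(w)$, whose factors we precompute.

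On the torus, $\widehat f=\widehat C^{-1}\widehat\varphi$. With $\check{\mathbf v}(z)=\sum_\alpha z^\alpha\mathbf v_\alpha$, Fourier inversion gives
$$\sum_\alpha f(\alpha,\beta)\mathbf v_\alpha=\frac1{h^2}\sum_{w^h=1}w^\beta\sum_{z^h=1}\widehat C(z,w)^{-1}\widehat\varphi(z,w)\check{\mathbf v}(z).$$
Expand the block products and move each factor $\psi(w)$ outside the inner sum. Apart from $O(1)$ FFTs of length $h$, it remains to evaluate $O(1)$ expressions
$$\sum_{z^h=1}a_z\big(\widehat C(z,w)^{-1}\big)_{ij}, \tag{3.2}$$
with known scalars $a_z$, at all $w$ with $w^h=1$.

By Cramer's rule, each summand is a quotient of polynomials in $w$ of degree at most $4qb$. The denominator is $w^{2qb}\det\widehat C(z,w)$, which has no zero on the unit circle. Add the $h$ fractions along a balanced binary tree, multiplying polynomials by the FFT. This takes $O(h\log^2h)$ operations. It produces a numerator and a denominator of degree $O(h)$, and the denominator again has no zero on the unit circle. Reducing both modulo $w^h-1$, applying the FFT, and dividing evaluates (3.2). ∎

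Now let $4q<h\le m$ and $M=\lceil m/h\rceil$. A *horizontal comb* is a set
$$\{ha+(\alpha,r):a\in[\![0,M-1]\!]^2,\ \alpha\in[\![0,h-1]\!]\}\subset\mathbb Z^2$$
with a fixed offset $|r|\le2q$. A *vertical comb* is defined with $(r,\alpha)$ in place of $(\alpha,r)$. Thus a comb is a family of parallel lines with spacing $h$.

**Lemma 3.2.** *For two combs $S$ and $S'$, the matrix $(\mathcal G(x-y))_{x\in S',\,y\in S}$ can be applied in $O((n/h)\log^2n)$ operations, after $O(n\log n)$ operations of preprocessing.*

*Proof.* Group sources and targets by their indices $a$ and $a'$. The resulting $h\times h$ block depends only on $a'-a$. After zero padding, FFTs of size $2M\times2M$ in these indices reduce the task to $4M^2=O(n/h^2)$ independent products with $h\times h$ block matrices. The entries of each such matrix are values of a function
$$f(x)=\sum_{\|e\|_\infty<M}\zeta_e\,\mathcal G(x+he),$$
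where the $\zeta_e$ are roots of unity. All required values are precomputed by $O(h^2)$ FFTs of size $2M\times2M$.

If the combs are parallel, say horizontal with offsets $r$ and $r'$, the entry in position $(\beta,\alpha)$ is $f(\beta-\alpha,r'-r)$. This matrix is block Toeplitz and is applied in $O(h\log h)$ operations.

Suppose that $S$ is horizontal and $S'$ is vertical; the remaining case is symmetric. The entry is now $f(r'-\alpha,\beta-r)$, whose argument $x$ ranges over an $h\times h$ square. By (3.1), $Cf(x)=0$ unless $x+he\in m\mathbb Z^2$ for some $e$. Since $\|x+he\|_\infty<3m$, at most 25 points of $m\mathbb Z^2$ can occur. Each of them determines $x$ modulo $h$, and hence determines $x$. After a translation and a reversal of $\alpha$, Lemma 3.1 applies.

In all cases the total cost is $O(M^2h\log^2n)=O((n/h)\log^2n)$. ∎

### 3.2. Summation between arbitrary pixels

We reduce arbitrary sources to sources on combs by cutting off their potentials. This is in the spirit of James's method for isolated sources [20].

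**Theorem 3.3.** *Let $T$ be any set of $s\ge1$ pixels. After $O(n\log n)$ operations of preprocessing, $G_{T,T}$ can be applied exactly in $O(\sqrt{ns}\log^2n)$ operations, using $O(n)$ storage.*

*Proof.* Enlarging $T$, we may assume that it consists of $s$ whole sites. Set $h=\lfloor m/\sqrt s\rfloor$. If $h\le4q$, then $n=O(\sqrt{ns})$ and the ordinary FFT suffices. Assume that $h>4q$.

Cut each coordinate circle just before the points $0,h,\dots,(M-1)h$. This partitions the sites into rectangular *cells* with sides at most $h$. Let the *skeleton* $S$ consist of the sites having a coordinate congruent modulo $m$ to $ah+r$, for some $a\in[\![0,M-1]\!]$ and $|r|\le2q$. It contains every site within $\ell_\infty$-distance $2q$ of another cell. Moreover, each cell contains $O(h)$ sites of $S$, and $S$ is covered modulo $m$ by $O(1)$ combs.

Let $G_0$ be the block diagonal part of $G$ with respect to the cells, and let $E=I-CG_0$. For a site $y$ in a cell $\mathcal C$,
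$$(CG_0)_{x,y}=\sum_{x'\in\mathcal C}C_{x,x'}G_{x',y}.$$
If the radius-$2q$ neighborhood of $x$ lies in $\mathcal C$, this sum equals $(CG)_{x,y}=I_{x,y}$. If that neighborhood misses $\mathcal C$, the sum is zero, and so is $I_{x,y}$. Hence $E_{x,y}$ vanishes except at $O(h)$ sites $x$ near the boundary of $\mathcal C$, all of which lie in $S$. Each such block is computed in $O(1)$ operations from the table of $\mathcal G$.

By definition $G=G_0+GE$, and transposition gives $G=G_0+E^\top G$. Substituting the second identity into the first yields
$$G_{T,T}=(G_0)_{T,T}+(G_0)_{T,S}E_{S,T}+E_{S,T}^\top G_{S,S}E_{S,T}. \tag{3.3}$$
We bound the cost of each factor.

- The matrices $E_{S,T}$ and $(G_0)_{T,S}$ have $O(sh)$ nonzero entries.
- In a cell containing $s'$ sites of $T$, we apply $(G_0)_{T,T}$ directly if $s'\le h$, and by a zero-padded FFT otherwise. Either way the cost is $O(s'h\log h)$, which sums to $O(sh\log h)$.
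- To apply $G_{S,S}$, assign each site of $S$ to one representative in one comb, and use Lemma 3.2 for each pair of combs. This costs $O((n/h)\log^2n)$.

Both $sh$ and $n/h$ are $O(\sqrt{ns})$, and all stored arrays have total size $O(n)$. ∎

## 4. Preconditioning the nonlocal system

The construction has two stages. We first invert $P:=H+D$, which retains the whole forward operator and replaces only the regularizer by a diagonal. We then correct for the difference $P-A=\Gamma$ on a small subspace.

### 4.1. Convolution-plus-diagonal systems

In this subsection $D$ may be any positive diagonal matrix. Define
$$c=\max_id_i,\qquad\bar\kappa=\frac1n\sum_i\frac c{d_i},$$
and let $C$ and $G$ be as in Section 3. Preconditioning $P$ by $C$ gives an iteration bound proportional to $(\max_ic/d_i)^{1/2}$. We replace this maximum by the mean $\bar\kappa$.

The proof uses the quadratic recursion of algebraic multilevel iteration [2] and of the scaled Newton iteration [30]. As in capacitance matrix methods [9], each level works only on the pixels where its operator differs from $C$.

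**Theorem 4.1.** *Let $\delta\in(0,1/2)$. After $O(n\log^2(n\bar\kappa))$ operations of preprocessing, one can apply a symmetric matrix $B$ with*
$$(1-\delta)P^{-1}\preccurlyeq B\preccurlyeq P^{-1}$$
*in $O\big(\sqrt{\bar\kappa}\,n\log^4(n\bar\kappa)\log(1/\delta)\big)$ operations, using $O(n\log(n\bar\kappa))$ storage.*

*Proof.* Let $J=\lceil\log_4(c/\min_id_i)\rceil$, which is $O(\log(n\bar\kappa))$. For $j\in[\![0,J]\!]$ define
$$P_j=H+\operatorname{diag}\big(\min\{c,4^jd_i\}\big)=:C-M_j .$$
Then $P_0=P$, $P_J=C$, and $P_j\preccurlyeq P_{j+1}\preccurlyeq4P_j$. The diagonal matrix $M_j$ is supported on $T_j=\{i:4^jd_i<c\}$. These sets decrease with $j$, and Markov's inequality gives
$$|T_j|\le4^{-j}n\bar\kappa. \tag{4.1}$$

*The recursion.* We construct symmetric matrices $B_j$ with
$$\Sigma(B_jP_j)\subset\big[(J-j+1)^{-1},\,1\big]. \tag{4.2}$$
Take $B_J=G$. If (4.2) holds at level $j+1$, then $\Sigma(B_{j+1}P_j)\subset[\tau,1]$ with $\tau=1/(4(J-j))$. Set
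$$B_j=\alpha B_{j+1}-\beta B_{j+1}P_jB_{j+1},\qquad\alpha=\frac4{1+\tau},\quad\beta=\frac4{(1+\tau)^2}. \tag{4.3}$$
The polynomial $\alpha x-\beta x^2$ maps $[\tau,1]$ onto $[4\tau/(1+\tau)^2,1]$. Since
$$\frac{(1+\tau)^2}{4\tau}=J-j+\frac12+\frac\tau4\le J-j+1,$$
(4.2) holds at level $j$.

*Restriction to $T_j$.* We claim that $B_j=\theta_jG+GX_jG$, with a scalar $\theta_j$ and a matrix $X_j$ supported on $T_j\times T_j$. This holds for $j=J$ with $\theta_J=1$ and $X_J=0$. Write $\theta=\theta_{j+1}$ and $X=X_{j+1}$. Substituting into (4.3) and using $CG=I$, we find $\theta_j=\alpha\theta-\beta\theta^2$ and
$$X_j=(\alpha-2\beta\theta)X-\beta XGX+\beta(\theta I+XG)M_j(\theta I+GX).$$
This matrix has the claimed support, because $T_{j+1}\subset T_j$.

We never form $X_j$. Its action on a vector $\mathbf y$ indexed by $T_j$ is computed from
$$\mathbf y_1=X\mathbf y,\qquad\mathbf y_2=M_j(\theta\mathbf y+G\mathbf y_1),$$
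$$X_j\mathbf y=(\alpha-2\beta\theta)\mathbf y_1+\beta\theta\mathbf y_2-\beta XG(\mathbf y_1-\mathbf y_2).$$
This takes two applications of $X_{j+1}$, two applications of $G_{T_j,T_j}$, and $O(|T_j|)$ other operations.

*The cost.* One application of $X_0$ visits level $j$ exactly $2^j$ times. By Theorem 3.3 and (4.1), it costs
$$O\Big(\sum_{j<J}2^j\sqrt{n|T_j|}\,\log^2n\Big)=O\big(J\sqrt{\bar\kappa}\,n\log^2n\big). \tag{4.4}$$
Applying $B_0$ requires, in addition, two ordinary products with $G$.

Finally, let $k=\lceil(J+1)\log(1/\delta)\rceil$ and $B=\sum_{i=0}^{k-1}(I-B_0P)^iB_0$. This symmetric matrix is applied by $k$ Richardson steps. By (4.2), $BP=I-(I-B_0P)^k$ has its spectrum in $[1-\delta,1]$. The preprocessing and storage are those of Theorem 3.3 for the $J$ sets $T_j$. ∎

**Remark 4.2.** There is no slack in the exponents of (4.4). Each level doubles the number of visits and divides the bound on the number of active pixels by four. The square root in Theorem 3.3 makes these two effects cancel.

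### 4.2. Two properties of dense Gaussian kernels

We return to the degrees $d_i$ of the ANOVA kernel, and fix an aggregation of size $\nu$. The first property is that few pixels have a small degree. It holds because similar pixels are joined however far apart they lie in the image.

**Lemma 4.3.** *The mean contrast satisfies $\bar\kappa\le4\nu$.*

*Proof.* If $i$ and $j$ lie in an aggregate $\mathcal A$ of window $\ell$, then $\gamma^\ell_{ij}\ge\frac{19}{20}e^{-1/16}\ge\frac12$. Thus $d_i^\ell\ge|\mathcal A|/2$ for $i\in\mathcal A$, and so $\sum_i1/d_i^\ell\le2\nu$. Convexity of $x\mapsto1/x$ gives $\sum_i1/d_i\le2\nu$. The claim follows from $c\le2n$. ∎

The second property is that vectors of small nonlocal energy are close to an explicit subspace. Let $Z$ have one column for each pair $(\ell,\mathcal A)$ of a window and one of its aggregates, with entries
$$Z_{i,(\ell,\mathcal A)}=\begin{cases}d_i^\ell/(\mathsf Ld_i)&\text{if }i\in\mathcal A,\\0&\text{otherwise.}\end{cases}$$
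It has at most $N$ columns and $\mathsf Ln$ nonzero entries, and its rows sum to one.

**Lemma 4.4.** *For every $\mathbf x\in\mathbb R^n$ there is a vector $\mathbf y$ with $\|\mathbf x-Z\mathbf y\|_D^2\le8\|\mathbf x\|_L^2$.*

*Proof.* Fix $(\ell,\mathcal A)$. For every pixel $j$ set
$$a_j=\min_{i\in\mathcal A}\gamma^\ell_{ij},\qquad r_j=\min_{i\in\mathcal A}\|\mathbf p_i^\ell-\mathbf p_j^\ell\|.$$
As $i$ ranges over $\mathcal A$, the distance $\|\mathbf p_i^\ell-\mathbf p_j^\ell\|$ stays in $[r_j,r_j+1/(4\rho)]$. If $r_j\le\rho$, its square therefore varies by at most $\frac12+\frac1{16\rho^2}\le\frac9{16}$. For such $j$, (2.2) gives
$$\gamma^\ell_{ij}\le\tfrac{21}{19}e^{9/16}a_j\le2a_j\qquad(i\in\mathcal A).$$
The pixels with $r_j>\rho$ contribute at most $\frac{21}{20}ne^{-\rho^2}\le\frac12\le\frac12d_i^\ell$ to $d_i^\ell$. It follows that $d_i^\ell\le4\sum_ja_j$ for all $i\in\mathcal A$.

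Choose $y_{\ell,\mathcal A}=\sum_ja_jx_j/\sum_ja_j$. For $i\in\mathcal A$, Jensen's inequality gives
$$d_i^\ell(x_i-y_{\ell,\mathcal A})^2\le4\sum_ja_j(x_i-x_j)^2\le4\sum_j\gamma^\ell_{ij}(x_i-x_j)^2 .$$
Applying Jensen's inequality again, with the weights in row $i$ of $Z$, we obtain
$$d_i\big(x_i-(Z\mathbf y)_i\big)^2\le4\sum_j\Gamma_{ij}(x_i-x_j)^2 .$$
Now sum over $i$ and use (2.3). ∎

### 4.3. Deflation

In [26] the constant vector is separated from the rest of the system. Here we need a larger subspace, and it must be adapted to $K$. We obtain it by filtering the columns of $Z$, in the spirit of smoothed aggregation [32].

Let $B$ be given by Theorem 4.1 with $\delta=1/(10\sqrt n)$, and define
$$Y=cG+B(D-cPG),\qquad V=YZ .$$
Thus $Y\mathbf z$ is one correction step for the system $P\mathbf u=D\mathbf z$, starting from $cG\mathbf z$. This starting vector is what allows $\delta$ to be independent of the smallest eigenvalue of $A$. The next lemma is a weak approximation property in the sense of algebraic multigrid [7].

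**Lemma 4.5.** *For every $\mathbf x\in\mathbb R^n$ there is a vector $\mathbf v$ in the range of $V$ with $\|\mathbf x-\mathbf v\|_P\le3\|\mathbf x\|_A$.*

*Proof.* Take $\mathbf z=Z\mathbf y$ from Lemma 4.4, and consider
$$\Phi(\mathbf u)=\|\mathbf u\|_H^2+\|\mathbf u-\mathbf z\|_D^2,\qquad\Phi_0(\mathbf u)=\|\mathbf u\|_H^2+c\|\mathbf u-\mathbf z\|^2 .$$
Their minimizers are $\mathbf u_*=P^{-1}D\mathbf z$ and $\mathbf u_0=cG\mathbf z$, respectively. We have $\Phi(\mathbf x)\le8\|\mathbf x\|_A^2$ and
$$\Phi(\mathbf u)=\Phi(\mathbf u_*)+\|\mathbf u-\mathbf u_*\|_P^2\qquad\text{for all }\mathbf u. \tag{4.5}$$
Since $D\preccurlyeq cI\preccurlyeq2nD$, we also have $\Phi\le\Phi_0\le2n\Phi$. Therefore
$$\|\mathbf u_0-\mathbf u_*\|_P^2\le\Phi(\mathbf u_0)\le\Phi_0(\mathbf u_0)\le\Phi_0(\mathbf u_*)\le2n\Phi(\mathbf u_*).$$

Let $\mathbf v=Y\mathbf z$. Then $\mathbf v-\mathbf u_*=(I-BP)(\mathbf u_0-\mathbf u_*)$, and so
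$$\|\mathbf v-\mathbf u_*\|_P^2\le2n\delta^2\Phi(\mathbf u_*)=\Phi(\mathbf u_*)/50 .$$
The triangle inequality, the Cauchy–Schwarz inequality, and (4.5) now give
$$\|\mathbf x-\mathbf v\|_P^2\le\tfrac{51}{50}\big(\|\mathbf x-\mathbf u_*\|_P^2+\Phi(\mathbf u_*)\big)=\tfrac{51}{50}\Phi(\mathbf x)\le9\|\mathbf x\|_A^2 .\qquad∎$$

We combine $B$ and $V$ by the balancing formula of [25], where $(\cdot)^+$ is the pseudoinverse:
$$Q=V(V^\top AV)^+V^\top,\qquad\mathcal P^{-1}=Q+(I-QA)B(I-AQ). \tag{4.6}$$

*Proof of Theorem 2.3.* The matrix $\Pi=QA$ is the $A$-orthogonal projector onto the range of $V$, and
$$\mathcal P^{-1}A=\Pi+(I-\Pi)BA(I-\Pi).$$
This operator is self-adjoint in the $A$-inner product and is the identity on the range of $V$. If $\Pi\mathbf x=\mathbf 0$ and $\mathbf x\ne\mathbf 0$, its Rayleigh quotient at $\mathbf x$ is $\|A\mathbf x\|_B^2/\|\mathbf x\|_A^2$.

By (2.3) we have $A\preccurlyeq2P$. Hence $B\preccurlyeq2A^{-1}$, and the quotient is at most 2. For the lower bound, take $\mathbf v$ from Lemma 4.5. Since $\langle A\mathbf x,\mathbf v\rangle=0$,
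$$\|\mathbf x\|_A^2=\langle A\mathbf x,\mathbf x-\mathbf v\rangle\le3\|A\mathbf x\|_{P^{-1}}\|\mathbf x\|_A .$$
Consequently $\|A\mathbf x\|_B^2\ge\frac9{10}\|A\mathbf x\|_{P^{-1}}^2\ge\frac1{10}\|\mathbf x\|_A^2$. This proves the spectral inclusion, and with it the positive definiteness of $\mathcal P^{-1}$.

It remains to count operations. One kernel product with $\mathbf 1$ gives all the $d_i^\ell$, and hence $D$ and $Z$. By Lemma 4.3 and Theorem 4.1, each of $B$, $V$, and $V^\top$ can be applied in $O(\mathcal W)$ operations, with no kernel product and without storing $V$. We assemble $V^\top AV$ column by column, using at most $N$ kernel products, and compute its pseudoinverse in $O(N^3)$ operations.

To apply (4.6) to $\mathbf r$, compute $\mathbf v_1=Q\mathbf r$ and $\mathbf v_2=B(\mathbf r-A\mathbf v_1)$, and return $\mathbf v_1+\mathbf v_2-QA\mathbf v_2$. This uses two kernel products and $O(\mathcal W+N^2)$ further operations. We store only $Z$, the pseudoinverse, and the data of Theorem 4.1. ∎

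**Remark 4.6 (Reflective boundary conditions).** Theorem 2.3 also holds with reflective boundary conditions when $b=1$ and the point spread function is even in each coordinate. Let $\mathcal J$ be the normalized even extension to the $2m\times2m$ torus, and extend $D$ evenly, which preserves $\bar\kappa$. The periodic operators on this torus satisfy $P_{\rm per}\mathcal J=\mathcal JP$ and $C_{\rm per}\mathcal J=\mathcal JC$. We may thus take $B=\mathcal J^\top B_{\rm per}\mathcal J$ and $G=\mathcal J^\top G_{\rm per}\mathcal J$. Periodicity is not otherwise used in Sections 4.2 and 4.3.

### 4.4. Approximate kernel products

We now account for the kernel products, using the Fourier approximation that underlies the fast summation in [26]. For the bound we need, it is enough to evaluate that approximation directly.

*Proof of Corollary 2.4.* Divide each feature space into cubes of side $1/(4\sqrt3\rho)$. This gives an aggregation of size $\nu=O(R^3\log^{3/2}n)$.

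For $\Lambda\ge R^2$, Poisson summation gives
$$\sum_{k\in\mathbb Z}e^{-(x+2k\sqrt\Lambda)^2}=\frac{\sqrt\pi}{2\sqrt\Lambda}\sum_{k\in\mathbb Z}e^{-\pi^2k^2/(4\Lambda)}e^{\pi\mathrm ikx/\sqrt\Lambda}.$$
For $|x|\le R$, the terms with $k\ne0$ on the left and those with $|k|>\Lambda$ on the right contribute $O(e^{-\Lambda})$. Hence a real even trigonometric polynomial with $O(\Lambda)$ terms approximates $e^{-x^2}$ on $[-R,R]$ with error $O(e^{-\Lambda})$.

Taking products over at most three coordinates approximates each subkernel, with entrywise error $O(e^{-\Lambda})$, by a real symmetric sum of $O(\Lambda^3)$ explicit rank-one matrices. We reset its diagonal to one. A kernel product with these weights costs $O(\mathsf Ln\Lambda^3)$ operations.

All exact weights are at least $e^{-3R^2}$. Choosing $\Lambda=3R^2+\log(1/\varepsilon)+O(1)$ therefore makes every relative error at most $\varepsilon/20$. Then (2.2) holds, and by (2.3) the matrix $\widetilde A$ built from the approximate weights satisfies
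$$(1-\varepsilon/20)A\preccurlyeq\widetilde A\preccurlyeq(1+\varepsilon/20)A .$$
Use Theorem 2.3 and CG to find an $(\varepsilon/2)$-accurate solution for $\widetilde A$. Its relative error for $A$ is at most $(\varepsilon/2+\varepsilon/20)/(1-\varepsilon/20)\le\varepsilon$. Inserting the bounds on $\nu$ and $\Lambda$ into Theorem 2.3 gives the operation count. ∎

## 5. The cost of localization

A kernel is *localized to radius $r_0$* if its weights are set to zero for pixels at $\ell_\infty$-distance greater than $r_0$ in the image. We show that localization allows (2.4) to encode general dense linear systems. The same construction shows what is at stake when $\nu$ is unbounded. The idea of encoding general systems in structured ones through binary expansions is taken from Kyng and Zhang [21].

**Theorem 5.1.** *Let $K$ sum each $2\times2$ tile, let $\lambda=\mu$, and use exact Gaussian weights with one single-pixel window. There are absolute constants $r_0,\nu_0,c_0$ with the following property.*

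*Let $t\ge1$ be an integer, $k\le2^t$, and $\mathbf r\in\mathbb R^k$. Let $F\in\mathbb Z^{k\times k}$ be nonsingular, with $|F_{ij}|<2^t$ and $\|F^{-1}\|\le2^t$. In $O(n)$ operations one can construct an integer guide image and data $\mathbf f$ such that, for $\sigma^{-2}=c_0t$, $k$ designated entries of any $2^{-c_0t}$-accurate solution of (2.4) form a vector $\mathbf z$ with $\|F\mathbf z-\mathbf r\|\le2^{-t}\|\mathbf r\|$. This can be done in each of two settings:*

*(a) the kernel is localized to radius $r_0$, the guide image takes values in $[\![1,\nu_0]\!]$, and $n=O(k^2t^2)$;*

*(b) the kernel is dense and $n=O(t\operatorname{nnz}(F))$, where $\operatorname{nnz}(F)$ is the number of nonzero entries.*

*Proof.* *Equations.* Starting from variables $z_1,\dots,z_k$, introduce new variables $v$ one at a time. Each is defined either by $v+v+v+v=0$, which creates a zero, or by $v+v_1+v_2+v_3=0$ with earlier variables $v_1,v_2,v_3$. Using fresh zeros, $O(1)$ such equations perform a copy, a doubling, an addition, or a subtraction.

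Compute $2^lz_j$ for $0\le l<t$ by repeated doubling. Compute each $(F\mathbf z)_i$ as a running sum of these values, following the signed binary expansions of the entries $F_{ij}$. Add an equation stating that this sum plus three zeros equals $r_i$. There are $O(t\operatorname{nnz}(F))$ equations in all.

For (a), arrange the computation in an array with $k+1$ rows and $kt$ columns. The top row performs the doublings. Column $(j,l)$ copies $2^lz_j$ downward, and the row for $(F\mathbf z)_i$ carries its running sum from left to right. Each position of the array contains $O(1)$ equations, and each variable occurs only in one position and its neighbors.

In both settings, an error in one equation passes through at most $t$ doublings, then through copies, and then into running sums of at most $kt$ terms. Two facts follow. First, the exact solution of the equations has all entries bounded by $2^{O(t)}\|\mathbf r\|$. Second, if an assignment violates each equation by at most $e$, then
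$$\|F\mathbf z-\mathbf r\|\le2^{O(t)}e. \tag{5.1}$$

*The image.* Give each equation its own tile. The four pixels of the tile are the four occurrences of variables in the equation, and its datum in $\mathbf f$ is the right-hand side. Complete the image to a square with tiles that create unused zeros.

For (b), give each variable its own integer intensity. For (a), place the tiles according to the array, using a block of bounded size for each position. All occurrences of a variable then lie within an absolute distance $r_0$ of each other. Say that two variables conflict if they have occurrences within distance $r_0$. The conflict graph has bounded degree, so a greedy coloring assigns different intensities in $[\![1,\nu_0]\!]$ to conflicting variables.

In both settings, two occurrences of the same variable are joined with weight one. All other pairs of pixels have weight at most $e^{-c_0t}$.

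*Recovery.* Let $\mathcal E(\mathbf u)=\|K\mathbf u-\mathbf f\|^2+\|\mathbf u\|_L^2$, with minimizer $\mathbf u_*$. Inserting the exact solution of the equations, and using $n\le2^{O(t)}$, shows that
$$\mathcal E(\mathbf u_*)\le2^{O(t)}e^{-c_0t}\|\mathbf r\|^2 .$$
We also have $\mathcal E(\mathbf u)=\mathcal E(\mathbf u_*)+\|\mathbf u-\mathbf u_*\|_A^2$, and in particular $\|\mathbf u_*\|_A^2\le\mathcal E(\mathbf 0)=\|\mathbf r\|^2$. Thus every $2^{-c_0t}$-accurate solution $\mathbf u$ satisfies $\mathcal E(\mathbf u)\le2^{O(t)-c_0t}\|\mathbf r\|^2$.

Assign to each variable the value of $\mathbf u$ at one fixed occurrence. Any other occurrence differs from it by at most $\mathcal E(\mathbf u)^{1/2}$. Each equation is therefore violated by at most $5\mathcal E(\mathbf u)^{1/2}$. None of the implied constants depends on $c_0$, so (5.1) gives the claim once $c_0$ is large enough. ∎

**Remark 5.2.** Take $t=O(\log k)$. In setting (a) we have $\mathsf L=1$ and $R=O(\sqrt{\log k})$. If Corollary 2.4 held for localized kernels, these dense systems could be solved to inverse polynomial accuracy in $k^2(\log k)^{O(1)}$ operations. The best general bound known to us is $k^{\omega+o(1)}$.

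In setting (b) we have $\nu\le n$. A solver with cost $n\nu^\theta(\log(n/\varepsilon))^{O(1)}$ for some $\theta<1$ would then solve such systems with $O(k)$ nonzeros in subquadratic time, improving on the $O(k^2)$ operations of CG in exact arithmetic [18]. Both statements are reductions, and neither is an unconditional lower bound.

## 6. Conclusions

We have extended matrix-free nonlocal denoising with ANOVA kernels to finitely supported periodic forward operators that do not annihilate constants. The preconditioner has condition number at most 20. For fixed stencils, windows of at most three pixels, and polylogarithmic $\mathsf L$ and $R$, the total cost is nearly linear in the number of pixels. This holds uniformly over the regularization parameters that a bilevel method may visit.

The results are theoretical. We have not run numerical experiments or optimized the polynomial and logarithmic factors. We have also not analyzed rounding errors, and a floating-point implementation should replace the polynomial arithmetic in Lemma 3.1 by a stable method for rational sums, such as [12]. Zero boundary conditions, forward operators of unbounded support, and three-dimensional images remain open.
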